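# Describing K Clusters by O(K) Patterns: The Price Is log K with Order and Nearly log² K without

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fine-grained pattern mining clusters trajectory snippets and reports each cluster as a product of place groups. A cluster is seldom a product, so this description can increase the variance. We determine the worst-case increase in total visitor-weighted variance when O(K) patterns must describe all the snippets of K clusters.

If the patterns form an ordered list and each snippet is credited to its first match, the increase is Θ(log K). For every fixed δ > 0, a randomized polynomial-time algorithm attains this bound with at most (1+δ)K axis-parallel boxes, in any dimension. If the patterns form an unordered set, and in particular if they must not overlap, the increase can be Ω(log² K/(log log K)²). This matches the known upper bound for decision trees up to powers of log log K.

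In the language of explainable K-means, we find the optimal order of the price of rule lists of length (1+δ)K, and show that no partition into O(K) boxes achieves it.

## 1. INTRODUCTION

Zhang et al. [14] mine movement patterns of the form G₁ → ⋯ → G_k, where each G_i is a compact group of places. Their algorithm SPLITTER views a length-k trajectory snippet as a point of ℝ^{2k}, clusters these points, and projects each cluster onto the k positions. Their problem statement asks for patterns that have small variance and do not overlap.

These requirements pull in different directions. The projected pattern matches the whole product G₁ × ⋯ × G_k, which may contain snippets of other clusters. Take two offices p₁, p₂ and two gyms p₃, p₄. Let p₁ → p₃ form one cluster and the other three snippets a second. Describing these clusters without overlap takes three patterns. Two suffice if they are read in order: report {p₁} → {p₃}, remove its snippets, and then report {p₁, p₂} → {p₃, p₄}. SPLITTER's own loop, which reports a cluster and continues on the remainder, suggests this reading.

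Two questions follow. How much variance must be lost in passing from clusters to patterns? Does order reduce the loss?

The first question is studied for decision trees under the name *price of explainability* [4]. With exactly K leaves the price is nearly linear in K [5, 7]. With (1+δ)K leaves it is O(δ⁻¹ log² K log log K), which is nearly optimal for trees [10]. We know of no better published bound for a general description by O(K) boxes.

**Contributions.** We answer both questions when the number of patterns is (1+δ)K for fixed δ > 0, or any larger constant multiple of K.

(1) We give an algorithm, PEELER, that turns any K centers into a list of at most (1+δ)K boxes, each labeled by one of these centers. For every point of space, the expected squared distance to its label is O_δ(log K) times the squared distance to its nearest center (Theorem 1).

(2) Every list of O(K) patterns loses Ω(log K) in the worst case, even with arbitrary place groups (Theorem 2).

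(3) Every unordered set of O(K) patterns loses Ω(log² K/(log log K)²) in the worst case, even if a 1/ln² K fraction of the snippets may stay unmatched (Theorem 3). Thus the nearly quadratic barrier known for trees applies to all non-overlapping descriptions, and order removes it.

## 2. PRELIMINARIES

### 2.1 Problem Description

The input is a finite multiset X ⊂ ℝ^d of snippets, with d = 2k. A snippet with w visitors occurs w times. We write |·| for the Euclidean norm and # for cardinality, and assume K ≥ 2.

**DEFINITION 1 (PATTERN).** A pattern is a product T = G₁ × ⋯ × G_k of arbitrary sets G_i ⊆ ℝ². It *matches* the snippets that it contains. Two patterns *overlap* if they intersect.

Every axis-parallel box is a pattern. Our algorithm uses only boxes and works for every d. Our lower bounds allow all patterns.

**DEFINITION 2 (SCATTER).** The scatter of a multiset Y is sc(Y) = min_μ Σ_{y∈Y} |y − μ|². We denote by OPT_K(X) the least total scatter of a partition of X into at most K clusters.

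So OPT_K is the optimal K-means cost. The ratio sc(Y)/(k·#Y) is the average spatial variance over the k positions. It is the compactness measure of [14], with each place weighted by its number of snippets.

**DEFINITION 3 (PATTERN SET).** The cost of a set {T₁, …, T_N} is Σ_j sc(X ∩ T_j).

**DEFINITION 4 (PATTERN LIST).** A list (T₁, …, T_N) credits each snippet to the first pattern that matches it. Its cost is the total scatter of the N credited multisets.

Unless stated otherwise, a set or list must match every snippet. Non-overlapping patterns, such as the leaves of a decision tree, have the same cost in both senses. The *price* of a model with N patterns is the supremum, over all k and all X with OPT_K(X) > 0, of the least cost divided by OPT_K(X).

### 2.2 Overview of PEELER

PEELER rescales the coordinates at random and works in the maximum norm, whose balls are boxes. It also gives each center a random priority. Most centers then receive one box each. A small sample of centers, called seeds, receive boxes at several scales to catch the remaining points.

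The difficulty is that the random norm has an infinite second moment. A point may reach any scale, and charging each scale separately gives no logarithmic bound. We show that the label of a point always has the best priority in some box surrounding that point. The cost at a scale can then be charged to the growth of the logarithm of the number of nearby centers. These charges telescope.

## 3. BUILDING THE PATTERN LIST

Let C be a set of K centers. Draw independent s₁, …, s_d > 0 such that each s_i² is exponential with rate 1. Put

‖v‖ = max_i |v_i|/s_i,  Q(y, u) = {x : ‖x − y‖ ≤ u}.

Each Q(y, u) is a box, and

Pr[‖v‖ ≤ u] = exp(−|v|²/u²).  (1)

A *scale* is an integer power of two. For a box B and a scale u, let [B]_u be the smallest closed box containing B whose i-th side has both endpoints in u s_i ℤ, for every i. Each endpoint moves by less than u s_i.

Draw independent priorities π(c), uniform on [0, 1]. The *leader* of a set is the center in it with the smallest π. Put θ = δ/22. The *seed set* S consists of the leader of C and all centers with π(c) ≤ θ. Every seed has a smaller π than every non-seed. For a non-seed c, let

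R(c) = min{‖c − c′‖ : c′ ∈ C, π(c′) < π(c)}.

For every scale u, choose a maximal set N_u ⊆ S with pairwise ‖·‖-distances at least u, such that N_{2u} ⊆ N_u. This is done greedily, from large scales downward. Every seed lies within distance u of N_u.

**DEFINITION 5 (CROWDED SEED).** A seed y ∈ N_u is *crowded at scale u* if another member of N_u lies within distance 16u of y.

> **Algorithm 1: PEELER.**
> **Input:** centers C, parameter δ ∈ (0, 1].
> 1. Draw s and π, and compute S and the sets N_u.
> 2. For each non-seed c, in decreasing order of π, append Q(c, R(c)/3) with label c.
> 3. For each scale u, in increasing order, and each y crowded at scale u, append Q(y, 2u). Its label is the leader of [Q(y, 3u)]_u.
> 4. Append ℝ^d, labeled by the leader of C.

A scale u matters only if some distance between seeds lies in [u, 16u]. Hence the algorithm uses polynomially many arithmetic operations in K and d.

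**LEMMA 1.** *The list has at most K + 11(#S − 1) entries. With probability at least 1/2, this is at most (1+δ)K.*

PROOF. Fix u. A seed of N_{64u} that is crowded at scale u has a neighbor in N_u ∖ N_{64u} within distance 16u. Two such seeds cannot share a neighbor, because they are at least 64u apart. So at most 2(#N_u − #N_{64u}) seeds are crowded at scale u.

Summing over scales bounds the number of entries from line 3 by 12(#S − 1). Lines 2 and 4 add K − #S + 1 entries. Finally, E[11(#S − 1)] ≤ 11θK = δK/2, and Markov's inequality applies. ∎

Fix a point x, and let ℓ(x) be the label of the first entry containing x. Two notions describe this label.

**DEFINITION 6 (WINDOW).** For a scale u, a *u-window* is a closed box W with W = [W]_u and Q(x, u) ⊆ W ⊆ Q(x, 6u).

**DEFINITION 7 (RECORD).** Sort the centers by ‖x − c‖, breaking ties in a fixed way. A center is a *record* if its π is smaller than that of every center before it. Let m be the number of records with π > θ.

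**LEMMA 2.** *If x ∈ C, then ℓ(x) = x. Otherwise, ℓ(x) is the leader of a u-window for some scale*

*u ≤ 4^{m+1} min_{c∈C} ‖x − c‖.*

PROOF. See Appendix.

## 4. BOUNDING THE VARIANCE

### 4.1 Two Estimates

The first estimate uses only the randomness of the priorities.

**LEMMA 3.** *There is a number M = (2/δ)^{O(1)} such that, for all fixed s and x, all J ⊆ C and all c ∈ J,*

*E_π[64^m · 1{c is the leader of J}] ≤ M/(2·#J).*

*In particular, E_π[64^m] ≤ M.*

PROOF. Delete c from the sorted sequence, and let m′ count the records with π > θ in what remains. Then m ≤ m′ + 1.

In an infinite sequence of independent uniform variables, each record value is the previous one times a fresh uniform variable. The number of record values above θ is therefore Poisson with mean ln(1/θ). It follows that E[b^{m′}] ≤ θ^{1−b} for every b ≥ 1.

Let j = #J, and let Y be the least priority in J ∖ {c}, with Y = 1 if j = 1. Then E[Y²] = 2/(j(j+1)). Integrating over π(c) and applying the Cauchy–Schwarz inequality bounds the left side by

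64 E[64^{m′} Y] ≤ 64 θ^{−2048} √2 / j.

So M = 182 θ^{−2048} works. The last claim is the case J = {c}. ∎

The second estimate uses only the randomness of the norm. Put κ = 1/64 − 1/256.

**LEMMA 4.** *Fix a family V of at most K vectors. Let n(u) = #{v ∈ V : ‖v‖ ≤ u} and*

$$\Delta(u)=\ln\Big(1+\sum_{v\in V:\ \|v\|\le 8u}e^{\kappa|v|^2/u^2}\Big)-\ln\big(1+n(u)\big).$$

*Then Δ(u) ≥ 0, and the sum of E[Δ(u)] over all scales is at most 4 ln(K+1).*

PROOF. Nonnegativity is immediate. Let s′ and s″ be independent copies of s, with norms ‖·‖′ and ‖·‖″. The variables (16u s′_i)² and (u s″_i)²/κ are exponential with rates 1/(256u²) and κ/u². Their minimum has rate 1/(64u²), as does (8u s_i)². Hence the indicators 1{‖v‖ ≤ 8u}, for v ∈ V, have the same joint law as the products

1{‖v‖′ ≤ 16u} · 1{‖v‖″ ≤ u/√κ}.

By (1), the second factor has expectation exp(−κ|v|²/u²). Conditionally on s′, the sum in Δ(u) therefore has expectation #{v ∈ V : ‖v‖′ ≤ 16u}.

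Put φ(u) = E ln(1 + n(u)). Jensen's inequality gives E[Δ(u)] ≤ φ(16u) − φ(u). The function φ is nondecreasing with values in [0, ln(K+1)], so these differences sum to at most 4 ln(K+1). ∎

### 4.2 The Logarithmic Guarantee

**THEOREM 1.** *Let C ⊂ ℝ^d consist of K ≥ 2 centers, and let δ ∈ (0, 1]. Repeat Algorithm 1 until its list has at most (1+δ)K entries. This takes at most two runs in expectation, and for every x ∈ ℝ^d,*

$$\mathbb E\,|x-\ell(x)|^2\ \le\ (2/\delta)^{O(1)}\,\ln K\cdot\min_{c\in C}|x-c|^2 .$$

PROOF. See Appendix.

The scatter of the snippets credited to an entry is at most their total squared distance to its label. Summing Theorem 1 over X, with optimal centers, gives a list of cost O_δ(log K)·OPT_K(X). A constant-factor K-means algorithm [9] yields the same bound in expected polynomial time.

### 4.3 Discussion

The bound translates into support and variance thresholds like those of [14]. Suppose that n trajectories contribute one snippet each and that OPT_K(X) ≤ nkρ. Taking δ = 1 gives a list with at most 2K entries and cost at most A·nkρ ln K, for an absolute constant A.

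Entries credited with fewer than εn/(2K) trajectories hold at most εn trajectories in total. The same is true of entries whose average variance exceeds (A/ε)ρ ln K. So a 1 − 2ε fraction of the trajectories are credited to entries that pass both thresholds. The other entries stay in the list as filters. The loss does not depend on the pattern length or on n.

## 5. LOWER BOUNDS

In the next two theorems, c₀ > 0 and K₀ are absolute constants, K ≥ K₀, and K ≤ N ≤ K^{1+c₀}.

**THEOREM 2.** *There is a multiset X of snippets of length O(log K), with OPT_K(X) > 0, on which every list of at most N patterns costs at least*

$$c_0\,\frac{\ln K}{\ln(2N/K)}\cdot \mathrm{OPT}_K(X).$$

PROOF. See Appendix.

For sets, we add a light uniform background to K well-separated clusters. Matching the background forces some patterns to be large, and every large pattern collects fragments of many clusters. A list avoids this by matching the background last.

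**THEOREM 3.** *There is a multiset X of snippets of length O(log K), with OPT_K(X) > 0, such that every set of at most N patterns that matches all but a 1/ln² K fraction of X costs at least*

$$c_0\Big(\frac{\ln K}{\ln\big((N/K)\ln K\big)}\Big)^{2}\cdot \mathrm{OPT}_K(X).$$

*This holds whether or not the patterns overlap.*

PROOF. See Appendix.

Makarychev and Shan [10] prove that, for δ ∈ (0, 1), every data set has an axis-parallel threshold tree with at most (1+δ)K leaves and cost O(δ⁻¹ log² K log log K)·OPT_K. Together with Theorems 1–3, this gives the following comparison.

**COROLLARY 1.** *Fix β > 1 and allow ⌊βK⌋ patterns. As K → ∞, the price of pattern lists is Θ(log K). The price of non-overlapping pattern sets is Ω(log² K/(log log K)²) and O(log² K log log K). The implied constants depend on β.*

## 6. RELATED WORK

Patterns, snippets and the non-overlap requirement come from Zhang et al. [14]. They analyze the convergence and locality of their clustering step, but do not bound the loss from describing clusters by products.

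Dasgupta et al. [4] introduced explainable clustering by threshold trees. For K-means with K leaves, Esfandiari et al. [5] proved a lower bound of Ω(K), and Gupta et al. [7] an upper bound of O(K log log K). The closest work is that of Makarychev and Shan [10], who introduced the guarantee with (1+δ)K leaves and showed it to be nearly optimal for trees. Theorem 3 extends their barrier to arbitrary product sets, up to powers of log log K. Theorem 1 passes the barrier by using decision lists in the sense of Rivest [11]. Hard instances built from random centers and small perturbations are standard in this literature [4, 10].

Several ingredients of PEELER are borrowed. Exponential scaling into the maximum norm is the max-stability embedding used by Andoni [1], and exponential variables also appear in the tree analysis of [7]. Reducing approximate nearest-neighbor search to point location among few balls is the approach of Har-Peled [8] and Sabharwal et al. [12]. Random priorities and telescoping logarithms of ball sizes come from Calinescu et al. [2] and Fakcharoenphol et al. [6]. Our records are the least-element lists of Cohen [3], and their Poisson law is classical [13]. What we add is the window property and its use with Lemma 4. Together they pay for the distortion of the norm and for all scales with a single logarithm.

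## 7. CONCLUSIONS

With a fixed proportion of additional patterns, K clusters can be described by an ordered list at a logarithmic loss in total variance, and this is optimal. Unordered descriptions of the same size, including all non-overlapping ones, lose nearly the square of that factor in the worst case.

The results have three limits. Theorem 1 requires δ > 0, and its polynomial in 1/δ has large degree. We do not determine the price of lists with exactly K entries. Theorem 3 requires almost complete coverage, so it does not decide the case in which a constant fraction of the snippets may be discarded.

## APPENDIX

### Proof of Lemma 2

All distances in this proof use ‖·‖. Let p₁, …, p_j be the non-seed records, in sorted order, and let p_{j+1} be the first seed in that order. It is the next record, and j ≤ m. Write d_l = ‖x − p_l‖, so that d₁ = min_c ‖x − c‖.

For l ≤ j, every center with smaller π than p_l is at distance at least d_{l+1} from x. Hence R(p_l) ≥ d_{l+1} − d_l. Consequently,

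if the entry of p_l misses x, then d_{l+1} < 4d_l.  (2)

Assume first that x ∉ C.

*Case 1: the first entry containing x comes from line 2.* Let c be its label and put r = ‖x − c‖, so that 0 < r ≤ R(c)/3. Every center with smaller π is at distance at least 2r from x. Thus c is a record, say c = p_l.

The entries of p₁, …, p_{l−1} come earlier in the list and miss x. By (2), r ≤ 4^m d₁. Choose a scale u with u ≤ r < 2u, and put W = [Q(x, r)]_u. This box contains c and Q(x, u). All its points are at distance less than r + u ≤ 2r < 4u from x. So W is a u-window with leader c.

*Case 2: all entries from line 2 miss x.* By (2), d_{j+1} ≤ 4^m d₁. Choose a scale u₀ with d_{j+1} ≤ u₀ < 2d_{j+1}. Let v be the scale of the first entry containing x, with v = ∞ for line 4.

The label ℓ(x) is the leader of a set H. If v = ∞, then H = ℝ^d. Otherwise H = [Q(y, 3v)]_v for some y with ‖x − y‖ ≤ 2v, so H is a v-window. If v ≤ 2u₀, we are done.

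Suppose that v ≥ 4u₀, and consider any scale u with u₀ ≤ u < v. Some y_u ∈ N_u lies within u of p_{j+1}, so x ∈ Q(y_u, 2u). Since no entry of scale u contains x, the seed y_u is not crowded at scale u.

Every seed is within u of y_u or of another member of N_u. Its distance from x is therefore at most 3u or more than 13u. As u varies, the excluded intervals (3u, 13u] cover (3u₀, 6v].

Now H contains the seed p_{j+1}, so its leader is a seed. By the previous paragraph, this leader lies in Q(x, 3u₀). The u₀-window W = [Q(x, 3u₀)]_{u₀} contains it and satisfies W ⊆ Q(x, 4u₀) ⊆ H. Hence ℓ(x) is the leader of W.

Finally, let x ∈ C. If x is not a seed, its own entry contains it. Any earlier entry has a label c with R(c) ≤ ‖x − c‖, and so misses x. If x is a seed, all entries from line 2 miss it for the same reason. The argument of Case 2 then applies with every scale u₀ and gives ‖x − ℓ(x)‖ ≤ 12u₀. In both situations ℓ(x) = x. ∎

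### Proof of Theorem 1

By Lemma 1, conditioning on the length of the list at most doubles the expectation of a nonnegative variable. It therefore suffices to analyze one unconditioned run. By Lemma 2, we may assume that x ∉ C. Let c* be a center nearest to x in Euclidean distance, and put z = x − c*.

*Step 1: a pointwise bound.* For a coordinate i and a number a > 0, let 𝓘_i(a) be the family of closed intervals I with endpoints in aℤ such that

[x_i − a, x_i + a] ⊆ I ⊆ [x_i − 6a, x_i + 6a].

It has at most 36 members.

Fix i and an interval I. For each center c with c_i ∈ I, let v_c be the vector x − c with its i-th coordinate set to zero. Define n(u) and Δ_{i,I}(u) from these vectors as in Lemma 4. Neither depends on s_i. Put

J_c = {c} ∪ {c′ ∈ C : c′_i ∈ I, ‖v_{c′}‖ ≤ u},

$$Z_{i,I}(u)=\sum_{c:\ c_i\in I,\ \|v_c\|\le 8u}\big(e^{\kappa|v_c|^2/u^2}-1\big)\,\mathbf 1\{c\text{ is the leader of }J_c\}.$$

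Take the u-window W of Lemma 2 and its leader c = ℓ(x). Since u ≤ 4^{m+1}‖z‖, some coordinate i satisfies

a := u s_i ≤ 4^{m+1}|z_i|.  (3)

Let I ∈ 𝓘_i(a) be the i-th side of W. Then J_c ⊆ W and ‖v_c‖ ≤ 6u, so the term of c is present in Z_{i,I}(u). Therefore

|v_c|² ≤ (u²/κ) ln(1 + Z_{i,I}(u)).

The remaining coordinate contributes (x_i − c_i)² ≤ 36a² ≤ 576·16^m |z|².

Put h_i(a) = min{1, (4|z_i|/a)³}. By (3), 64^m h_i(a) ≥ 1. Summing over all possible i, u and I gives

$$|x-\ell(x)|^2\le 576\cdot16^m|z|^2+\sum_i\sum_u\frac{u^2}{\kappa}\,h_i(us_i)\sum_{I\in\mathcal I_i(us_i)}64^m\ln\big(1+Z_{i,I}(u)\big).\tag{4}$$

*Step 2: averaging over priorities.* Fix s, i, u and I, and write Z = Z_{i,I}(u). Let

$$w=\frac1{1+n(u)}\sum_{c:\ c_i\in I,\ \|v_c\|\le8u}\big(e^{\kappa|v_c|^2/u^2}-1\big).$$

Since 2·#J_c ≥ 1 + n(u), Lemma 3 gives E_π[64^m Z] ≤ Mw. By concavity,

ln(1 + Z) ≤ [ln(1 + w) − w/(1 + w)] + Z/(1 + w),

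and the bracket is nonnegative. Using also E_π[64^m] ≤ M, we obtain

E_π[64^m ln(1 + Z)] ≤ M ln(1 + w) ≤ M Δ_{i,I}(u).  (5)

The last inequality holds because the sum defining w has at least n(u) terms.

*Step 3: averaging over the norm.* For fixed u, the variable a = u s_i has density at most 2a/u². It is independent of the other coordinates of s. By (5), the second term of (4) has expectation at most

$$\frac M\kappa\sum_i\int_0^\infty 2a\,h_i(a)\sum_{I\in\mathcal I_i(a)}\ \sum_u \mathbb E\,\Delta_{i,I}(u)\ da .$$

All terms are nonnegative, which justifies exchanging the sums and the integral.

For fixed i and I, the family of vectors v_c does not depend on u. Lemma 4 thus bounds the innermost sum by 4 ln(K+1). Also ∫₀^∞ 2a h_i(a) da = 48 z_i². We conclude that

E|x − ℓ(x)|² ≤ M (576 + (36·48·4/κ) ln(K+1)) |z|². ∎

### Proof of Theorem 2

In both lower bounds, the places at each position lie on a line, so snippets are points of ℝ^k. We describe X by rational weights. Clearing denominators gives a multiset with the same cost ratios.

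Let k = ⌈32 ln K⌉. By Hoeffding's inequality, two uniform points of {0,1}^k differ in fewer than k/4 coordinates with probability at most K⁻⁴. So there are centers c₁, …, c_K ∈ {0,1}^k with pairwise Euclidean distances at least √k/2.

Put w = ⌊(ln K)/20⌋, and choose a rational ε with

ln(8N/K) ≤ εw ≤ 2 ln(8N/K).

For small c₀ and large K, we have ε ≤ 1/256. Let X be the distribution obtained by choosing a center uniformly and flipping each of its bits independently with probability ε. Then 0 < OPT_K(X) ≤ εk.

Consider a list of at most N patterns, and delete the entries that are credited with nothing. On {0,1}^k, the remaining entries are distinct nonempty subcubes. Say that a center *owns* an entry if it is at distance less than √k/4 from the mean of the snippets credited to that entry. Each entry has at most one owner.

For large K, at most (2ek/w)^w ≤ √K subcubes fix w or fewer coordinates. Any other subcube contains at most a fraction (1 − ε)^w ≤ K/(8N) of the weight generated by any one center. So the total weight credited to entries owned by the generating center is at most

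(√K + N·K/(8N))/K ≤ 1/4.

By Markov's inequality, the weight at distance more than √k/8 from its generating center is at most 64ε ≤ 1/4. Hence at least half of the weight is at distance at least √k/8 from the mean of its entry. The list costs at least k/128 ≥ OPT_K(X)/(128ε), which proves the theorem. ∎

### Proof of Theorem 3

*Step 1: the instance.* Put

Λ = ln((N/K) ln K),  q = ⌊ln K/(96Λ)⌋,  k = ⌈400 ln K⌉.

For small c₀ and large K, we have q ≥ 16 and Λ ≥ 1.

Define a random *step* on {1, …, q}^k as follows. Independently in each coordinate, move to each existing adjacent value with probability 1/4, and otherwise stay. The transition matrix is symmetric, each coordinate stays with probability at least 1/2, and a step has length at most √k.

Choose c₁, …, c_K independently and uniformly from the grid. The instance has two parts:

- The *signal*, of weight 1, is one step from a uniformly chosen center.
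- The *background*, of weight 1/q², is uniform on the grid.

Each part costs at most k with these centers, so 0 < OPT_K(X) ≤ 2k.

In each coordinate, two centers have expected squared difference (q² − 1)/6 ≥ q²/8. By Hoeffding's inequality, they are closer than q√k/4 with probability at most e^{−k/128} ≤ K⁻³. So with probability at least 1 − 1/K,

all centers are at least q√k/4 apart.  (6)

*Step 2: large patterns collect small fragments.* Fix a pattern T = G₁ × ⋯ × G_k in the grid. Let v be the fraction of the grid that it occupies, and call T *large* if v ≥ 1/(2N). Let f(c) be the probability that a step from c lands in T. For uniform c, symmetry gives E f(c) = v. For large T, put

γ = min{1, Kv/(32qk)},  g = min{f, γ}.

We claim that

E g(c) ≥ v/2.  (7)

This is clear if γ = 1. Otherwise, for large K, we have v ≤ K^{−1/2} and γ ≥ K/(64qkN) ≥ e^{−3Λ}.

Let c′ be one step from a uniform point of T. By symmetry, c′ has density f/v with respect to the uniform distribution. So it suffices to show that f(c′) ≤ γ with probability at least 1/2.

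In each G_i that is a proper subset of {1, …, q}, choose a value a_i adjacent to a value outside G_i. The events c′_i = a_i are independent and have probabilities at least 1/(2·#G_i). Let B count the events that occur. The function f is a product of k probabilities, and each such event makes its factor at most 3/4. Thus f(c′) ≤ (3/4)^B. Since y ≥ ln y,

$$\mathbb E B\ \ge\ \frac1{2q}\sum_i\ln\frac q{\#G_i}\ =\ \frac{\ln(1/v)}{2q}\ \ge\ \frac{\ln K}{4q}\ \ge\ 24\Lambda .$$

By Chebyshev's inequality, B ≥ 12Λ with probability at least 1/2. In that event f(c′) ≤ e^{−3Λ} ≤ γ. This proves (7).

The variables g(c_j)/γ are independent and lie in [0, 1]. Their sum has mean at least Kv/(2γ) ≥ 16qk. By the Chernoff bound, Σ_j g(c_j) ≥ Kv/4 except with probability e^{−2qk}.

The grid has at most 2^{qk} patterns. We can therefore fix centers for which (6) holds and this inequality holds for every large pattern. Omitting any one center j₀ removes at most γ from the sum. So every large pattern satisfies

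(1/K) Σ_{j≠j₀} f(c_j) ≥ v/8  for every j₀.  (8)

*Step 3: the cost.* Let T be large. By (6), at most one center is at distance less than q√k/8 from the mean of X ∩ T. By (8), T contains signal of weight at least v/8 generated by other centers. This weight is at distance at least q√k/8 − √k ≥ q√k/16 from the mean. Hence

sc(X ∩ T) ≥ v q²k/2¹¹.

Now take a pattern set as in the theorem. It leaves unmatched a weight of at most 2/ln² K ≤ 1/(4q²), so it covers at least three quarters of the grid. Its patterns that are not large cover at most half of the grid. The values v of its large patterns therefore sum to at least 1/4.

The set costs at least q²k/2¹³ ≥ (q²/2¹⁴)·OPT_K(X). Since q ≥ ln K/(192Λ), the theorem follows. ∎
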